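\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{\bf On learning mixtures of linear regressions\\ under arbitrary unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one algorithm that recovers the weights of a mixture of linear regressions with Gaussian covariates under any additive noise independent of the covariates. The noise laws are unknown, may differ between components, and need no moments. The running time is polynomial in the usual parameters and in an explicit number $\K$ built from the weights and the characteristic functions of the noise. For a common noise law satisfying a regularity condition, every instance needs $\K^{\Omega(1)}/O(k)$ samples, even if the law is known. The algorithm is therefore optimal up to a polynomial, instance by instance. Under Laplace or uniform noise its time is polynomial even in the ratio of noise to separation. For statistical query algorithms, the regularity condition cannot be omitted.
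\end{abstract}

\section{Introduction}
A mixture of linear regressions (MLR) with $k\ge2$ components produces a sample $(x,y)$ by the rule
\begin{equation}\label{model}
\Pr[z=j]=p_j,\qquad x\sim\mathcal N(0,I_d),\qquad \eta\sim\nu_z,\qquad y=\langle w_z,x\rangle+\eta,
\end{equation}
where $x$ is independent of $(z,\eta)$. The learner knows $k$ and sees independent samples. An answer $\hat w_1,\dots,\hat w_k$ is \emph{correct} if, after relabelling, $|\hat w_j-w_j|\le\epsilon$ for all $j$.

\noindent\textbf{Assumptions.} For some $p_{\min}>0$ and $\Delta\in(0,1]$, which the learner need not know:\\
(A1) $p_j\ge p_{\min}$ for all $j$.\\
(A2) $|w_j|\le1$ for all $j$, and $|w_i-w_j|\ge\Delta$ for $i\ne j$.\\
Nothing is assumed about the unknown noise laws $\nu_1,\dots,\nu_k$.

Earlier algorithms for large $k$ describe the noise by a single level $\sigma$. For zero or very small noise, Li and Liang \cite{LL18} obtained time exponential in $k$, and Chen, Li and Song \cite{CLS} subexponential time. Diakonikolas and Kane \cite{DK20} obtained quasi-polynomial time for Gaussian noise with $\Delta\ge\sigma\poly(k)$. They also showed that separation of order $\sigma k^{-2/3}$ can require $\exp(\Omega(k^{2/3}))$ samples. Our starting point is the theorem of Huang and Chen \cite{HC}. For one zero-mean $\sigma$-subgaussian noise law, $\Delta>c$, $|w_j|\ge c$ and $\epsilon<1/k$, it states the time bound
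\begin{equation}\label{old}
\exp\big(O((1+\sigma)^2/c^4)\big)\poly\big(1/p_{\min},k,d,1/\epsilon,1/\delta,(dk)^{\log^2(1/\epsilon)}\big),
\end{equation}
where $\delta$ is the failure probability. Since then, density estimation under Gaussian noise has been achieved in polynomial time, for constant $\sigma$ in \cite{DK25} and for all $\sigma$ by Cao, Qi and Wang \cite{CQW}. The latter paper also locates the weights up to a polynomial multiple of $\sigma$, and exactly when $\sigma=0$. For location mixtures it is known that the decay of the characteristic function of the noise matters, and not only its level \cite{Fan,QGRDZ,KKLZ}. There one can estimate the Fourier transform of the mixing measure at a point of one's choice. In (\ref{model}) the corresponding point is a multiple of the random covariate.

In this note we determine how the complexity of MLR depends on the noise law itself. Let $\phi_j$ be the characteristic function of $\nu_j$, and put $\phi_\pi=\sum_j\pi_j\phi_j$ for a probability vector $\pi$. Let $\lambda(t)$ be the least eigenvalue of $G_t=(e^{-t^2|w_i-w_j|^2/2})_{i,j\le k}$. Define
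\begin{equation}\label{defK}
\Phi(t)=\inf_{0<u\le2t}\ \min_\pi\Big(\frac1u\int_u^{2u}|\phi_\pi(\omega)|^2\,d\omega\Big)^{1/2},
\qquad \K=\inf_{t>0}\frac1{\lambda(t)\Phi(t)} .
\end{equation}
For a common noise law the minimum over $\pi$ disappears. Roughly, $\lambda(t)$ measures how well frequency $t$ resolves the weights, and $\Phi(t)$ measures how much signal the noise leaves up to that frequency. Both are at most $1$. Since $\lambda(t)>0$ and $\Phi(t)\to1$ as $t\to0$, the number $\K$ is always finite.

Theorem \ref{upper} recovers the weights in time $\poly(d,1/p_{\min},1/\Delta,1/\epsilon,1/\delta,\K)$, with no information about the noise. Theorem \ref{lower} shows that, for a common regular noise law, a power of $\K$ is necessary on every instance, up to a factor $O(k)$. Gaussian, stable, Student, logistic, Laplace, exponential and uniform noise are all regular. Theorem \ref{sq} exhibits a subgaussian law for which no statistical query algorithm runs in time polynomial in the sample complexity. Corollary \ref{examples} gives the following cases, all with the same algorithm.
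\begin{center}
\begin{tabular}{l|l}
noise & the time is polynomial if\\ \hline
common Laplace, exponential or uniform law of scale $\sigma$ & $\sigma/\Delta$ is polynomially bounded\\
common $\alpha$-stable law of scale $\sigma$ & $\Delta\gtrsim\sigma(\log k)^{1/2-1/\alpha}$ (sharp)\\
any laws on $[-\sigma,\sigma]$ & $\Delta\gtrsim\sigma/\sqrt{\log k}$\\
any $\sigma$-subgaussian laws & $\Delta\gtrsim\sigma$\\
any laws with $\nu_j([-\sigma,\sigma])\ge3/4$ & $\Delta\gtrsim\sigma\sqrt{\log k}$
\end{tabular}
\end{center}
In particular, (\ref{old}) improves to $\poly(d,1/p_{\min},1/c,1/\epsilon,1/\delta)\,k^{O(1+\sigma/c)}$. By the lower bound of \cite{DK20}, the first row is exponentially better than any guarantee stated in terms of the noise level alone.

The algorithm compresses tensor powers of the weights to $k$ dimensions, one factor at a time. This scheme is due to Liu and Li \cite{LL22} and to Diakonikolas and Kane \cite{DK25}. A bounded function of the label, with compression losses that only add up, is used in \cite{CQW}, and Fourier methods for MLR go back to \cite{CLS}. The scheme needs moments with positive coefficients, whereas unknown noise multiplies the coefficients by unknown complex numbers, which may vanish. Our new step is to use the compression maps already learned to measure the same $k$ rank-one matrices at every frequency of an interval $[u,2u]$. We then average the squares of these measurements. The noise is never estimated.

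\section{Main results}
We write $|\cdot|$ for the Euclidean norm of vectors and tensors and $\|\cdot\|$ for the operator norm. Logarithms are natural, and $C$ denotes absolute constants. Time is counted in real arithmetic, with elementary functions and Gaussian and uniform draws at unit cost. As usual, eigendecompositions are treated as polynomial-time operations.

For $0<h\le1$ put $v_j=e^{-h^2|w_j|^2/2}(1,hw_j)\in\R^{d+1}$, with coordinates indexed by $0,\dots,d$. Then
\begin{equation}\label{vfacts}
|v_j|\le1,\qquad |v_i-v_j|\le2h|w_i-w_j|,\qquad \big|\langle v_i,v_j\rangle-e^{-h^2|w_i-w_j|^2/2}\big|\le h^4 .
\end{equation}
These follow, respectively, from $1+s\le e^s$, from differentiation, and from $|e^s-1-s|\le s^2$ for $|s|\le1$. The first lemma measures tensor powers of the $v_j$ with a variance that does not grow with the order. It uses the standard splitting of a Gaussian vector into independent ones.

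\begin{lemma}\label{measure}
Let $N\ge1$ and $\omega\ge h\sqrt N$. From one sample we can form random vectors $\xi_1,\dots,\xi_N\in\mathbb C^{d+1}$ such that $Z=e^{\ii\omega y}\xi_1\otimes\dots\otimes\xi_N$ satisfies
\[
\E Z=\sum_jp_j\phi_j(\omega)e^{-(\omega^2-Nh^2)|w_j|^2/2}\,v_j^{\otimes N},
\qquad \E|\langle T,Z\rangle|^2=|T|^2\quad\text{for every real tensor }T.
\]
\end{lemma}
\begin{proof}
Let $b_1=\dots=b_N=h/\omega$ and $b_0=(1-Nh^2/\omega^2)^{1/2}$. Draw independent $g_0,\dots,g_N\sim\mathcal N(0,I_d)$ and put $x_r=g_r+b_r(x-\sum_sb_sg_s)$. Since $b$ is a unit vector, the $x_r$ are independent standard Gaussian vectors, independent of $(z,\eta)$, and $\sum_rb_rx_r=x$. Hence
\[
\omega y=\omega\eta+\omega b_0\langle w_z,x_0\rangle+h\sum_{r\ge1}\langle w_z,x_r\rangle .
\]
Take $\xi_r=(1,-\ii x_r)$. Then $\E[e^{\ii h\langle w_j,x_r\rangle}\xi_r]=v_j$, which gives the first formula. The second holds because $|e^{\ii\omega y}|=1$ and the coordinates of $\xi_1\otimes\dots\otimes\xi_N$ are orthonormal random variables.
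\end{proof}

The algorithm works in rounds. A round has an integer parameter $B\ge100dk$, uses
\[
h=B^{-4},\qquad \zeta=B^{-41},
\]
and has at most $B^{10}$ steps. Step $n$ chooses a $k\times k(d+1)$ matrix $R_n$ with orthonormal rows. These matrices define linear contractions $L_n:(\R^{d+1})^{\otimes n}\to\R^k$ by
\[
L_0(1)=(1,0,\dots,0),\qquad L_n=R_n(L_{n-1}\otimes I_{d+1}).
\]
Only the $R_n$ are stored. The recursion evaluates $L_n$ on a product tensor in time $\poly(n,k,d)$. For the analysis, put $\psi_{n,j}=L_nv_j^{\otimes n}$, and at step $n$ put $a_j=\psi_{n-1,j}\otimes v_j$.

At step $n$ let $\omega$ be uniform on $[h\sqrt{2n},2h\sqrt{2n}]$, and set
\[
m=\min\Big\{n-1,\Big\lfloor\frac{\omega^2-2nh^2}{6h^2}\Big\rfloor\Big\},\qquad N=2n+6m .
\]
Then $0\le\omega^2-Nh^2\le6h^2$. Define $\theta_j(\omega)=|\psi_{m,j}|^6e^{-(\omega^2-Nh^2)|w_j|^2/2}\in[0,1]$ and
\begin{equation}\label{defH}
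S_\omega=\sum_jp_j\phi_j(\omega)\theta_j(\omega)\,a_ja_j^T,\qquad H_n=\operatorname{Re}\E_\omega[S_\omega S_\omega^*].
\end{equation}
The matrix $H_n$ is positive semidefinite and $\|H_n\|\le1$. If $U$ has columns $a_1,\dots,a_k$, then
\begin{equation}\label{factor}
H_n=U\Omega U^T,\qquad |\Omega_{ij}|\le p_ip_j ,
\end{equation}
for a real symmetric matrix $\Omega$. In particular $\|\Omega\|\le1$, and $H_n$ has rank at most $k$.

\begin{lemma}\label{estimate}
Given $R_1,\dots,R_{n-1}$, we can compute in time $\poly(B)$, from fresh samples, a real symmetric matrix $\hat H_n$ such that $\|\hat H_n-H_n\|\le\zeta$ with probability at least $1-B^{-11}$.
\end{lemma}
\begin{proof}
Draw $\omega$ and form $\xi_1,\dots,\xi_N$ as in Lemma \ref{measure}. Divide them into two groups of size $n$ and six groups of size $m$, and take the tensor product within each group. Apply $L_{n-1}\otimes I$ to the first two products, obtaining $f,f'$. Apply $L_m$ to the other six, obtaining $f_1,\dots,f_6$. Put
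\[
Y=e^{\ii\omega y}(f_1^Tf_2)(f_3^Tf_4)(f_5^Tf_6)\,ff'^T .
\]
Each entry of $Y$ equals $\langle T,Z\rangle$, where $T$ is the tensor product of two rows of $L_{n-1}\otimes I$ and three copies of $L_m^TL_m$. The contraction $L_m$ has rank at most $k$, so $|T|^2\le k^3$. Lemma \ref{measure} gives $\E[Y\mid\omega]=S_\omega$ and $\E[\|Y\|_F^2\mid\omega]\le k^5(d+1)^2\le B^5$.

Form $Y'$ in the same way from the same $\omega$, a new sample and new Gaussian vectors. The symmetric part of $\operatorname{Re}(YY'^*)$ has mean $H_n$, and its squared Frobenius norm has mean at most $B^{10}$. Average $B^{21}\zeta^{-2}$ independent copies and apply Chebyshev's inequality.
\end{proof}

For a matrix $H$ on $\R^k\otimes\R^{d+1}$, let $H^{l0}$ be its $k\times k$ block with rows in $\R^k\otimes e_l$ and columns in $\R^k\otimes e_0$. Step $n$ of the round is the following.
\begin{quote}
Compute $\hat H_n$. If $\hat H_n^{00}\succeq2B^{-7}I$, \emph{accept} and end the round. Otherwise let the rows of $R_n$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\hat H_n$.
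\end{quote}
Call the round \emph{accurate} if $\|\hat H_n-H_n\|\le\zeta$ at every step that it performs. This has probability at least $1-1/B$. We first show that an accurate round with large $B$ accepts.

\begin{lemma}\label{accept}
Suppose that $p_{\min}\ge1/B$, and that some $t\le B$ has $\lambda(t)\ge1/B$ and $\Phi(t)\ge1/B$. Then an accurate round accepts.
\end{lemma}
\begin{proof}
A $2\times2$ submatrix of $G_t$ gives $\lambda(t)\le2t^2$, so $t^2\ge h^2$. Put $n_*=\lceil t^2/h^2\rceil\le B^{10}$. Then $h\sqrt{2n}\le2t$ for all $n\le n_*$. We may assume that the round does not accept before step $n_*$. We prove by induction that, for $0\le n<n_*$,
\begin{equation}\label{gram}
\big|\langle\psi_{n,i},\psi_{n,j}\rangle-e^{-nh^2|w_i-w_j|^2/2}\big|\le2nh^4\qquad\text{for all }i,j.
\end{equation}
This is clear for $n=0$. Note that the right side is at most $2B^{-6}$.

Let $1\le n\le n_*$ and assume (\ref{gram}) for smaller indices. Since $m\le n-1$, we have $1-\theta_j(\omega)\le6B^{-6}+3h^2\le1/(2B)$. Let $P$ be any real orthogonal projection, and put $\rho_j=p_j|Pa_j|^2\ge0$. Then $\tr(PS_\omega)=\sum_j\rho_j\phi_j(\omega)\theta_j(\omega)$. The definition of $\Phi$, with $\pi$ proportional to $\rho$, and the triangle inequality give
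\[
\big(\E_\omega|\tr(PS_\omega)|^2\big)^{1/2}\ge\Big(\Phi(t)-\frac1{2B}\Big)\sum_j\rho_j\ge\frac1{2B^2}\sum_j|Pa_j|^2 .
\]
As $PS_\omega$ has rank at most $k$, we have $|\tr(PS_\omega)|^2\le k\|PS_\omega\|_F^2$. Also $\E_\omega\|PS_\omega\|_F^2=\tr(PH_nP)$. Therefore
\begin{equation}\label{key}
\sum_j|Pa_j|^2\le2B^2\sqrt{k\tr(PH_nP)} .
\end{equation}

If $n<n_*$, take $P=I-R_n^TR_n$. By Weyl's inequality the $(k+1)$-st largest eigenvalue of $\hat H_n$ is at most $\zeta$. So $PH_nP\preceq2\zeta I$, and the rank bound gives $\tr(PH_nP)\le2k\zeta$. By (\ref{key}), $|Pa_j|^2\le B^3\sqrt\zeta\le h^4$. Now (\ref{gram}) follows from (\ref{vfacts}) and the identity
\[
\langle\psi_{n,i},\psi_{n,j}\rangle=\langle\psi_{n-1,i},\psi_{n-1,j}\rangle\langle v_i,v_j\rangle-\langle Pa_i,Pa_j\rangle .
\]

If $n=n_*$, the Gram matrix of the $k$ vectors $\psi_{n-1,j}\in\R^k$ is entrywise within $2B^{-6}+2h^2$ of $G_t$. For a unit vector $q\in\R^k$, let $P$ project onto $q\otimes e_0$. Then
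\[
\sum_j|Pa_j|^2\ge e^{-h^2}\big(\lambda(t)-k(2B^{-6}+2h^2)\big)\ge\frac1{2B}.
\]
By (\ref{key}), $q^TH_n^{00}q\ge1/(16kB^6)\ge6B^{-7}$. Thus the round accepts.
\end{proof}

Conversely, acceptance certifies that the weights can be read off, whatever the noise is and however good the earlier compressions were. We use the shift invariance argument behind ESPRIT \cite{RK}.

\begin{lemma}\label{decode}
If an accurate round accepts, then in time $\poly(B)$ and with probability at least $1-1/B$ we can compute all the weights with error at most $1/B$.
\end{lemma}
\begin{proof}
Let $n$ be the accepting step, and drop the index from $H_n$. Let $\Psi$ be the $k\times k$ matrix with columns $e^{-h^2|w_j|^2/2}\psi_{n-1,j}$. Let $D_l$ be the diagonal matrix of the $l$-th coordinates of $w_1,\dots,w_k$. By (\ref{factor}),
\[
H^{00}=\Psi\Omega\Psi^T,\qquad H^{l0}=h\Psi D_l\Omega\Psi^T\quad(1\le l\le d).
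\]
Hence $B^{-7}I\preceq H^{00}\preceq\Psi\Psi^T\preceq kI$, and $\|\Psi\|\|\Psi^{-1}\|\le B^4$. Moreover
\[
W_l:=h^{-1}H^{l0}(H^{00})^{-1}=\Psi D_l\Psi^{-1}.
\]
The matrices $\hat W_l$ obtained from $\hat H$ by the same formula satisfy $\|\hat W_l-W_l\|\le B^4(B^7+B^{14})\zeta\le2B^{-23}$.

Distinct columns of $\Psi$ are at distance at least $B^{-7/2}$. They are the images of the $v_j^{\otimes n}$ under one contraction, and $|v_i^{\otimes n}-v_j^{\otimes n}|\le2nh|w_i-w_j|$ by (\ref{vfacts}). Thus $|w_i-w_j|\ge B^{-10}$ for $i\ne j$.

Draw $g\sim\mathcal N(0,I_d)$. With probability at least $1-k^2B^{-3}-dB^{-2}\ge1-1/B$, the numbers $\langle g,w_j\rangle$ are $B^{-13}$-separated and $\|g\|_1\le B^2$. Relabel the weights so that these numbers increase. Let $g'$ be $g$ or one of the vectors $g+B^{-14}e_l$. The eigenvalues $\langle g',w_j\rangle$ of $\sum_lg'_lW_l$ still increase with $j$, with gaps at least $B^{-13}/2$.

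The matrix $\sum_lg'_l\hat W_l$ is within $B^{-20}$ of $\sum_lg'_lW_l$. By the Bauer--Fike theorem and continuity of eigenvalues, each disc of radius $B^{-16}$ about a number $\langle g',w_j\rangle$ contains exactly one of its eigenvalues. Let $\mu_1(g')<\dots<\mu_k(g')$ be their real parts. We output
\[
(\hat w_j)_l=B^{14}\big(\mu_j(g+B^{-14}e_l)-\mu_j(g)\big).
\]
Each coordinate has error at most $2B^{-2}$, and $2\sqrt d\,B^{-2}\le1/B$.
\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{upper}
There is an algorithm that is given only $k$, numbers $\epsilon,\delta\in(0,1)$ and samples from (\ref{model}), and has the following property. Under (A1) and (A2), for all noise laws $\nu_1,\dots,\nu_k$, with probability at least $1-\delta$ it stops after
\[
\poly(d,1/p_{\min},1/\Delta,1/\epsilon,1/\delta,\K)
\]
samples and operations and returns a correct answer. The polynomial is universal.
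\end{theorem}
\begin{proof}
Run rounds with $B=B_0,2B_0,4B_0,\dots$, where $B_0=\lceil100dk/(\epsilon\delta)\rceil$. Apply Lemma \ref{decode} to the first round that accepts. With probability at least $1-3/B_0\ge1-\delta$, all rounds performed are accurate and the decoding does not fail.

It remains to bound $B$. Choose $t$ with $\lambda(t)\Phi(t)\ge1/(2\K)$, so that each factor is at least $1/(2\K)$. If $t$ exceeds $t_1=\sqrt{2\log(2k)}/\Delta$, replace it by $t_1$. Both lower bounds persist, since $\Phi$ is nonincreasing and $\lambda(t_1)\ge1/2$ by Gershgorin's theorem. By Lemma \ref{accept}, the algorithm stops at the latest in the first round with $B\ge\max\{2\K,t_1,1/p_{\min}\}$. Finally, $k\le1/p_{\min}$.
\end{proof}

We next show that $\K$ is the right quantity. Let $A\ge1$ and $0<\beta\le1$. Call a law \emph{$(A,\beta)$-regular} if it is the law of $\sigma\eta_0$ for some $\sigma>0$, where $\eta_0$ and its characteristic function $\phi_0$ satisfy
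\begin{equation}\label{regular}
\E|\eta_0|^\beta\le A,\qquad \int_{2u}^\infty|\phi_0|^2\le A\Big(\frac1u\int_u^{2u}|\phi_0|^2\Big)^\beta\quad\text{for all }u>0 .
\end{equation}
The constants do not depend on the scale $\sigma$. The second condition says that a characteristic function that has become small stays small. It holds for some $A$ if $|\phi_0|$ is nonincreasing on $[0,\infty)$ and $|\phi_0|^{2-2\beta}$ is integrable, because its left side is then at most $|\phi_0(2u)|^{2\beta}\int|\phi_0|^{2-2\beta}$. With $\beta$ small, this covers the Gaussian, stable, Student, logistic, Laplace and exponential laws. The uniform law is regular with $\beta=1/2$, as both sides are then of order $\min\{1,1/u\}$.

Part (a) of the next lemma is a consequence of Vyb\'iral's variant of the Schur product theorem \cite{Vyb}. We include the short proof.

\begin{lemma}\label{kernel}
(a) If $0\le t'\le t$, then $G_{t'}\preceq kG_t$.\\
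(b) If $c\in\R^k$, $\|c\|_1=1$ and $0\le t'\le4t$, then $c^TG_{t'}c\le(k\,c^TG_tc)^{1/32}$.
\end{lemma}
\begin{proof}
(a) Put $s=\sqrt{t^2-t'^2}$, and write $G_{s/\sqrt2}$ as the Gram matrix of unit vectors $q_j\in\R^k$. For every $c$, comparing the Frobenius norm with the trace gives
\[
c^TG_sc=\Big\|\sum_jc_jq_jq_j^T\Big\|_F^2\ge\frac1k\Big(\sum_jc_j\Big)^2 .
\]
So $kG_s\succeq\mathbf1\mathbf1^T$. Now take entrywise products with $G_{t'}$.

(b) Put $\rho=k\,c^TG_tc$. The entire function $F(z)=\sum_{i,j}c_ic_je^{-z|w_i-w_j|^2/2}$ has $|F|\le1$ for $\operatorname{Re}z\ge0$. By (a), $|F|\le\rho$ on $[0,t^2]$. So we may assume $\rho<1$ and $t'>t$. The function $z\mapsto F(\sqrt{z^2+t^4})$ is analytic and bounded by $1$ in the right half-plane, and it is bounded by $\rho$ on the boundary segment $[-\ii t^2,\ii t^2]$. Seen from $z=\sqrt{t'^4-t^4}$, this segment has harmonic measure $\frac2\pi\arcsin(t^2/t'^2)\ge1/32$. Subharmonicity of the logarithm of the modulus gives $|F(t'^2)|\le\rho^{1/32}$.
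\end{proof}

For a common noise law, let $P_j$ be the law of $(x,y)$ given $z=j$. For a signed measure, $\|\cdot\|_1$ denotes the total mass of its absolute value.

\begin{lemma}\label{close}
Suppose that all components have the same $(A,\beta)$-regular noise law. Then some $c\in\R^k$ with $\sum_jc_j=0$ and $\|c\|_1=1$ satisfies
\[
\Big\|\sum_jc_jP_j\Big\|_1\le12Ak\,\K^{-\beta^2/256}.
\]
\end{lemma}
\begin{proof}
Put $\rho=3Ak\K^{-\beta^2/256}$. We may assume $\rho\le1/2$, since otherwise any admissible $c$ works. The continuous function $\lambda$ has $\lambda(0)=0$ and tends to $1$ at infinity. Choose $t$ with $\lambda(t)=\K^{-1/2}$. By (\ref{defK}), $\Phi(t)\le\K^{-1/2}$. Let $c$ be an eigenvector of $G_t$ for $\lambda(t)$ with $\|c\|_1=1$, so that $c^TG_tc\le\K^{-1/2}$.

Let $\phi(\omega)=\phi_0(\sigma\omega)$ be the common characteristic function. Condition (\ref{regular}) gives
\[
\sigma\int_0^\infty|\phi|^2\le A,\qquad \sigma\int_{4t}^\infty|\phi|^2\le A\Phi(t)^{2\beta}.
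\]
So the noise has a square-integrable density $f$. Put $F(x,y)=\sum_jc_jf(y-\langle w_j,x\rangle)$ and $\chi=\K^{-\beta/64}$. By Plancherel's theorem and Lemma \ref{kernel}(b),
\[
\sigma\,\E_x\!\int F^2\,dy=\frac\sigma\pi\int_0^\infty|\phi(\omega)|^2\,c^TG_\omega c\,d\omega
\le\frac A\pi\Big((k\K^{-1/2})^{1/32}+\K^{-\beta}\Big)\le Ak\chi .
\]
On the union of the $k$ intervals $|y-\langle w_j,x\rangle|\le\sigma\chi^{-1/2}$ use the Cauchy--Schwarz inequality. Outside it use Markov's inequality for $|\eta_0|^\beta$. We get
\[
\Big\|\sum_jc_jP_j\Big\|_1=\E_x\!\int|F|\,dy\le k\sqrt{2A}\,\chi^{1/4}+A\chi^{\beta/2}\le\rho .
\]
In particular $|\sum_jc_j|\le\rho$. Subtract $\sum_jc_j$ from $c_1$. The new vector has sum zero and $\ell_1$ norm at least $1/2$, and its signed measure has norm at most $2\rho$. Normalizing it proves the lemma.
\end{proof}

For fixed noise, $k$, $d$ and $\Delta$, let $\K_{\max}$ be the supremum of $\K$ over all weights satisfying (A2).

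\begin{theorem}\label{lower}
Let all components have the same $(A,\beta)$-regular noise law, and let $\epsilon<\Delta/2$. Consider algorithms that know $k$ and this law and have unlimited computing time.

(a) Suppose that an algorithm returns a wrong answer with probability at most $1/3$ on every instance with this noise law, $k$ distinct weights in the unit ball and positive proportions. Fix any instance satisfying (A1) and (A2). If on this instance the algorithm answers correctly within $N$ samples with probability at least $2/3$, then
\[
N\ge\frac{\K^{\beta^2/256}}{36Ak}.
\]

(b) Let $k\Delta^d<1$ and $p_{\min}=1/(2k)$. If an algorithm uses $N$ samples and is correct with probability at least $2/3$ whenever (A1) and (A2) hold, then $N\ge\K_{\max}^{\beta^2/256}/(36Ak)$.
\end{theorem}
\begin{proof}
Take $c$ from Lemma \ref{close}, and let $\rho=12Ak\K^{-\beta^2/256}$. In each part we find two instances that have no common correct answer and whose laws are within total variation distance $\rho$, up to an arbitrarily small error. The event that the algorithm stops within $N$ samples with an answer correct for the first instance has probability at least $2/3$ under the first and at most $1/3$ under the second. Hence $N\rho\ge1/3$.

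(a) The first instance is the given one. Let $p'=p-sc$, where $s>0$ is maximal subject to $p'\ge0$. Then $p'$ is a probability vector, some $p'_j$ is zero, and $s=\|p-p'\|_1\le2$. The mixtures with proportions $p$ and $p'$ are therefore within total variation distance $\rho$. Replace each vanished component by a new one, of arbitrarily small proportion, close to a surviving weight. All weights of the resulting instance are farther than $2\epsilon$ from $w_j$, as required.

(b) Start from any weights satisfying (A2). By volume, there is a further point $w_0$ of the unit ball at distance at least $\Delta$ from all of them. Put $c_0=0$. The positive and negative parts $c^+,c^-$ each have mass $1/2$, so there are indices with $c_i\ge1/(2k)$ and $c_j\le-1/(2k)$. Let $q$ be uniform on $\{0,\dots,k\}\setminus\{i,j\}$. The proportions $c^++q/2$ and $c^-+q/2$ define two $k$-component instances satisfying (A1) and (A2). The first omits $w_j$, the second omits $w_i$, and their laws differ by $\sum_lc_lP_l$. Finally, take the supremum over the weights.
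\end{proof}

The algorithm of Theorem \ref{upper}, with $\delta=1/3$, is of the kind considered in (a). So for every regular noise law, at every scale, its time is polynomial in $d,1/p_{\min},1/\epsilon$ and the number of samples needed by an algorithm that knows the law. This holds on each instance and, by (b), in the worst case.

To obtain explicit bounds we estimate $\lambda$ and $\Phi$. Part (b) below uses moment matching in logarithmic dimension, in the spirit of \cite{RV}.

\begin{lemma}\label{eigen}
(a) Under (A2), $\log(1/\lambda(t))\le C\log k+C(\log k)^2/(t\Delta)^2$ for all $t>0$.\\
(b) If $\Delta\le1/2$ and $d>\log_2k$, there are weights satisfying (A2) such that $\lambda(t)\le k^{1-\frac12\log(s/10)}$ whenever $s\ge10$ and $t\le\sqrt{\log k}/(s\Delta)$.
\end{lemma}
\begin{proof}
(a) Put $n=\lceil\log^2(4k)/(t\Delta)^2\rceil$, $b=e^{t^2\Delta^2/(2n)}$ and $q(z)=T_n(bz)/T_n(b)$, where $T_n$ is the Chebyshev polynomial. Since $b\ge\cosh(t\Delta/\sqrt n)$, we have $T_n(b)\ge\cosh(t\Delta\sqrt n)\ge2k$. The absolute values of the coefficients of $T_n$ sum to at most $(1+\sqrt2)^n$, and $T_n(b)\ge b^n$. So those of $q$ sum to at most $e^n$.

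Let $c$ be a unit eigenvector for $\lambda(t)$, and let $|c_i|$ be maximal. The numbers $Q_j=q(e^{-t^2|w_i-w_j|^2/(2n)})$ satisfy $Q_i=1$ and $|Q_j|\le1/(2k)$ for $j\ne i$. Hence $|\langle c,Q\rangle|\ge1/(2\sqrt k)$. On the other hand, $Q$ is a linear combination of the vectors $G_{t\sqrt{r/n}}\,e_i$, $0\le r\le n$, with the coefficients of $q$. For $t'\le t$, Lemma \ref{kernel}(a) gives $|c^TG_{t'}e_i|^2\le c^TG_{t'}c\le k\lambda(t)$. Thus $\lambda(t)\ge e^{-2n}/(4k^2)$.

(b) Put $D=\lfloor\log_2k\rfloor$ and $r=\lfloor D/4\rfloor+1\ge\frac14\log k$. By volume, the ball of radius $2\Delta$ in $\R^D$ contains $2^D$ points that are $\Delta$-separated, and they extend to $k$ such points in the unit ball of $\R^d$. The polynomials of degree less than $r$ on $\R^D$ form a space of dimension
\[
\binom{D+r-1}{D}\le4^{r-1}(4/3)^D<2^D .
\]
So some $c$ with $\|c\|_1=1$, supported on the first $2^D$ points, annihilates all of them. By Taylor's formula and Jensen's inequality,
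\[
c^TG_tc=\E_x\Big|\sum_jc_je^{\ii t\langle w_j,x\rangle}\Big|^2\le\frac{(2t\Delta)^{2r}(2r-1)!!}{(r!)^2}
\le\Big(\frac{8et^2\Delta^2}r\Big)^r\le\Big(\frac{10}s\Big)^{2r}.
\]
Since $|c|^2\ge1/k$, the claim follows.
\end{proof}

\begin{lemma}\label{moment}
Let $q\ge1$ be an integer, and suppose that $\int|\eta|^q\,d\nu_j\le\kappa^q$ for all $j$. Then $\Phi(t)\ge e^{-3q}$ for $t\le q/(22\kappa)$.
\end{lemma}
\begin{proof}
Fix $\pi$, $u\le2t$ and $s\in[0,u/q]$. Interpolate $\phi_\pi$ at the $q$ nodes $u+s+ru/q$, $0\le r<q$, and evaluate at $0$. Since $|\phi_\pi^{(q)}|\le\kappa^q$, the error is at most $(2u\kappa)^q/q!\le1/2$. The absolute values of the Lagrange coefficients sum to at most $(4q)^{q-1}/(q-1)!\le(4e)^{q-1}$. As $\phi_\pi(0)=1$, some node has $|\phi_\pi|\ge\frac12(4e)^{1-q}$. Integrating over $s$ gives $\frac1u\int_u^{2u}|\phi_\pi|^2\ge(4e)^{2-2q}/(4q)\ge e^{-6q}$.
\end{proof}

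\begin{corollary}\label{examples}
Assume (A2), and put $X=\sigma(\log k)/\Delta$.
\begin{enumerate}
\item[(a)] For a common Laplace, exponential or uniform law of standard deviation $\sigma$, $\K\le C(1+\sigma/\Delta)^2\log k$.
\item[(b)] For a common $\alpha$-stable law with $|\phi(\omega)|=e^{-|\sigma\omega|^\alpha}$, $\log\K\le C(\log k+X^{2\alpha/(2+\alpha)})$.
\item[(c)] If every $\nu_j$ is supported in $[-\sigma,\sigma]$, then $\log\K\le C(\log k+X^{2/3})$.
\item[(d)] If every $\nu_j$ is $\sigma$-subgaussian, that is, $\int e^{s\eta}d\nu_j\le e^{\sigma^2s^2/2}$ for all $s$, then $\K\le k^{C(1+\sigma/\Delta)}$.
\item[(e)] If $\nu_j([-\sigma,\sigma])\ge3/4$ for every $j$, then $\log\K\le C(\log k+X^2)$.
\end{enumerate}
Moreover, let $\Delta\le1/2$, $d>\log_2k$, $s\ge10$ and $t_s=\sqrt{\log k}/(s\Delta)$. For all noise laws,
\begin{equation}\label{criterion}
\min\Big\{k^{\frac12\log(s/10)-1},\ \frac1{\Phi(t_s)}\Big\}\le\K_{\max}\le\frac{k^{Cs^2}}{\Phi(t_s)} .
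\end{equation}
\end{corollary}
\begin{proof}
In (a), the explicit characteristic functions give $1/\Phi(t)\le C(1+\sigma t)^2$. Take $t=\sqrt{2\log(2k)}/\Delta$, for which $\lambda(t)\ge1/2$.

In (b), (c) and (d) we have $\log(1/\Phi(t))\le C(1+(\sigma t)^\alpha)$, with $\alpha=1$ in (c) and $\alpha=2$ in (d). For (b) this is immediate. For (c) and (d) it follows from Lemma \ref{moment}, with $\kappa=\sigma$ and $\kappa=2\sigma\sqrt q$ respectively. Now apply Lemma \ref{eigen}(a) with $\sigma t=X^{2/(2+\alpha)}$.

In (e), $\operatorname{Re}\phi_j(\omega)\ge\frac34\cos1-\frac14>\frac17$ for $|\omega|\le1/\sigma$. Apply Lemma \ref{eigen}(a) with $t=1/(4\sigma)$.

The upper bound in (\ref{criterion}) is Lemma \ref{eigen}(a) at $t_s$. For the lower bound, use Lemma \ref{eigen}(b) when $t\le t_s$, and $\Phi(t)\le\Phi(t_s)$ when $t\ge t_s$.
\end{proof}

By (\ref{criterion}), $\K_{\max}$ is polynomial in $k$ exactly when $\Phi(t_s)\ge k^{-O(1)}$ for some constant $s$. For stable noise of fixed index $\alpha$ we have $\Phi(t)\le e^{-(2\sigma t)^\alpha}$. So Theorem \ref{lower}(b) shows that $k^{\omega(1)}$ samples are needed if $\Delta=o(\sigma(\log k)^{1/2-1/\alpha})$, $\Delta\le1/2$ and $d>\log_2k$. This matches Corollary \ref{examples}(b). In particular, Cauchy noise permits a smaller separation than Gaussian noise of the same scale.

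Finally, we show that some regularity is needed for the time to be polynomial in the sample complexity. A \emph{statistical query} algorithm of tolerance $\tau$ sees the data only through the values $\E\,q(x,y)$, each given with an arbitrary error of at most $\tau$, for adaptively chosen functions $q$ with $|q|\le1$. The proof combines moment matching with near orthogonality, as in \cite{DKS}. Periodic noise is a familiar source of hardness \cite{BRST}.

\begin{theorem}\label{sq}
There is a fixed $\sqrt2$-subgaussian noise law such that, for infinitely many $k$, the following holds with $d=\lfloor(\log k)/10\rfloor$, $\Delta=k^{-4}$, $p_{\min}=1/(2k)$ and $\epsilon=\Delta/5$. Under (A1) and (A2), $\poly(k)$ samples suffice for a correct answer with probability $2/3$. But every statistical query algorithm with at most $k^d$ queries of tolerance $k^{-d/2}$ fails with probability $1-o(1)$ on some instance, for some admissible answers to its queries.
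\end{theorem}
\begin{proof}
Let $\gamma$ be the standard normal density, $k_r=2^{20^r}$ and $\omega_r=k_r^5$. The noise density is
\[
f(y)=c_0\gamma(y)\Big(1+\sum_{r\ge1}2^{-r}\cos(\omega_ry)\Big),\qquad c_0\in[1/2,1].
\]
It is even and at most $2\gamma$, so comparison of even moments shows that it is $\sqrt2$-subgaussian. Let $k=k_n$ with $n$ large. The characteristic function of $f$ satisfies $\phi(\omega_n)\ge2^{-n-2}\ge1/k$.

For the sample bound, consider
\[
\E\cos\big(\omega_n(y-\langle v,x\rangle)\big)=\phi(\omega_n)\sum_jp_je^{-\omega_n^2|w_j-v|^2/2}.
\]
This is at least $1/(4k^2)$ if $v$ is within $1/\omega_n$ of a weight, and at most $e^{-k^2/50}$ if $v$ is farther than $\Delta/5$ from all weights. By Hoeffding's inequality, $\poly(k)$ samples estimate it within $1/(10k^2)$ on a $(1/\omega_n)$-net of the unit ball of size at most $(3\omega_n)^d$. The net points with estimate at least $1/(8k^2)$ form $k$ clusters, of diameter at most $2\Delta/5$ and at mutual distance at least $3\Delta/5$. Output one point of each.

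For the lower bound, draw $w_1,\dots,w_k$ independently from the uniform law $\mu$ on $[-1/k,1/k]^d$. Then (A2) holds with probability at least $1-k^{2-3d}$. Let $b(w)$ be the vector of the $\mu$-orthonormal product Legendre polynomials of degree less than $d$, with first entry $1$. It has at most $4^d$ entries, each with square at most $3^d$, so $|b(w)|^2\le k^{1/4}$. The matrix $\Sigma=\frac1k\sum_jb(w_j)b(w_j)^T$ has $\E\|\Sigma-I\|_F^2\le k^{-1/2}$. Thus $\|\Sigma-I\|\le k^{-1/5}$ with probability $1-o(1)$. In that case put $p_j=\frac1kb(w_j)^T\Sigma^{-1}e_1$. Then $|kp_j-1|\le2k^{1/8-1/5}\le1/2$ and $\sum_jp_jb(w_j)=e_1$. So (A1) holds, and $\sum_jp_j\delta_{w_j}$ has the same moments of degree less than $d$ as $\mu$.

Write $f=f_0+f_1$, where $f_1$ contains the terms with $r\ge n$. For a query $q$ and $m=0,1$, put $\Lambda_m(w)=\E_x\int q(x,y)f_m(y-\langle w,x\rangle)\,dy$. The true value of the query is $\sum_jp_j(\Lambda_0+\Lambda_1)(w_j)$. We answer $\int\Lambda_0\,d\mu$, which does not depend on the instance, and bound the two parts of the error.

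First, $\|\gamma^{(l)}\|_1\le\sqrt{l!}$ and $\omega_{n-1}=k^{1/4}$, so Leibniz's rule gives $\|f_0^{(d)}\|_1\le2(\sqrt d+k^{1/4})^d$. By Taylor's formula, $\Lambda_0(w)$ is within $|w|^d\|f_0^{(d)}\|_1$ of a polynomial in $w$ of degree less than $d$. Hence
\[
\Big|\sum_jp_j\Lambda_0(w_j)-\int\Lambda_0\,d\mu\Big|\le4\Big(\frac{\sqrt d(\sqrt d+k^{1/4})}k\Big)^d\le\frac12k^{-d/2}.
\]

Second, fix $\omega\ge k^5$ and put $\chi_w(x,y)=e^{\ii\omega(y-\langle w,x\rangle)}\gamma(y-\langle w,x\rangle)/\gamma(y)$. In $L^2(\mathcal N(0,I_{d+1}))$, for $w,w'$ in the cube,
\[
|\langle\chi_w,\chi_{w'}\rangle|=\big|\E_x\,e^{\langle w,x\rangle\langle w',x\rangle+\ii\omega\langle w'-w,x\rangle}\big|\le2e^{-\omega^2|w-w'|^2/3}.
\]
Indeed, this is a Gaussian integral whose precision matrix $I-ww'^T-w'w^T$ has eigenvalues in $[1/2,3/2]$, all but at most two of them equal to $1$. Schur's test now gives
\[
\int|\langle q,\chi_w\rangle|^2\,d\mu(w)\le2\Big(\frac{k\sqrt{3\pi}}{2\omega}\Big)^d\le k^{-3d}.
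\]
By the triangle inequality over $r\ge n$, we get $\int\Lambda_1^2\,d\mu\le k^{-3d}$.

Fix the random choices of the algorithm. With our answers, its queries and its output do not depend on the instance. By Markov's inequality and a union bound, with probability at least $1-4k^{1-d}$ we have $|\Lambda_1(w_j)|\le\frac12k^{-d/2}$ for all $j$ and all these queries. Then all our answers are admissible. But $w_1$ lies within $\epsilon$ of an output point with probability at most $k^{1-3d}$. Averaging over the instance and the random choices proves the theorem.
\end{proof}

\section{Conclusion}
A single algorithm learns mixtures of linear regressions under arbitrary unknown additive noise, at a cost polynomial in the usual parameters and $\K$. For a common regular noise law this cost is optimal up to a polynomial on every instance, so ignorance of the law and limited computing time cost at most a polynomial. The degree of our polynomial is large, and we have not tried to reduce it. The lower bound does not cover noise that differs between components. It would be interesting to find the optimal complexity in that case, and for irregular laws such as the one in Theorem \ref{sq}.

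\begin{thebibliography}{99}
\bibitem{BRST} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC 2021.
\bibitem{CQW} Y. Cao, H. Qi and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\bibitem{CLS} S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC 2020.
\bibitem{DK20} I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020. arXiv:2012.07774.
\bibitem{DK25} I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. FOCS 2025. arXiv:2411.15669.
\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19 (1991), 1257--1272.
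\bibitem{HC} Y. Huang and L. Chen. On the robust learning mixtures of linear regressions. arXiv:2305.15317.
\bibitem{KKLZ} A. Kalavasis, P. K. Kothari, S. Li and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. Preprint, 2026.
\bibitem{LL18} Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT 2018.
\bibitem{LL22} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
\bibitem{QGRDZ} M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer. A Fourier approach to mixture learning. NeurIPS 2022. arXiv:2210.02415.
\bibitem{RV} O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS 2017.
\bibitem{RK} R. Roy and T. Kailath. ESPRIT: estimation of signal parameters via rotational invariance techniques. IEEE Trans. Acoust. Speech Signal Process. 37 (1989), 984--995.
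\bibitem{Vyb} J. Vyb\'iral. A variant of Schur's product theorem and its applications. Adv. Math. 368 (2020). arXiv:1909.11726.
\end{thebibliography}

\end{document}
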